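# Prefetching with Limited I/O via Data Compression: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A good data compressor yields an optimal prefetcher when the whole cache can be reloaded between page accesses. When only $d$ pages can be prefetched per unit of idle time, prefetching interacts with cache replacement. We determine how much of the optimum can then be recovered in polynomial time.

For each fixed $\epsilon>0$, we convert any sequential compressor into a prefetcher that uses polynomial time and polynomially many calls to the compressor. The source may be arbitrary, provided that its idle periods are bounded and it does not react to the cache. Compared with any online prefetcher, ours loses in expectation at most a fraction $\rho_d=e^{-d}d^d/d!$ of the hits due to prefetching. This holds up to an additive $\epsilon$ in the fault rate and a term that vanishes with the compressor's redundancy rate.

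Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time prefetcher that converges within polynomially many accesses can improve the constant $\rho_d$, even on known second order Markov sources. The threshold is thus exactly $1/e$ for $d=1$. In the same setting, the best attainable additive gap to the optimal fault rate is $\Theta(1/\sqrt d)$.

## 1 Introduction

A storage system can spare its user a page fault in two ways. It can keep a page in cache from one access to the next, or it can prefetch the page while the user is thinking. Both use cache space, and prefetching also uses I/O time, which runs out when the next request arrives.

Vitter and Krishnan [ViK] showed that a prefetcher built on the Ziv-Lempel compressor [ZiL] approaches the fault rate of the best online prefetcher that knows the underlying Markov source. They later treated individual sequences [KrV]. Both papers concern *pure* prefetching, in which there is always time to replace the entire cache, so that each access is a separate prediction problem. The conclusions of [ViK] raise the case of limited and preemptible I/O, in which each decision constrains later ones. That case has been studied experimentally [CKV].

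Several neighboring problems have efficient algorithms. If the sequence is known in advance, optimal single-disk schedules can be computed [AGL] in the model of [CFK]. If there is no prefetching, the best online algorithm for a known Markov chain can be approximated within a constant factor [KPR, LPR], and in fact within a factor of 2 [PaV]. Ren [Ren] allows boundedly many prefetches between batches of independent uniform requests announced by noisy predictions, and gives an asymptotically optimal index policy. If running time is ignored, universal methods extend to decisions with lasting effects [MOS]. To our knowledge, the complexity of approaching the best online prefetcher under limited I/O has remained open, even for a known Markov source.

In this paper we give an algorithm and a matching lower bound. Good compression still supplies all the information needed for optimal prefetching, but acting on it is NP-hard. A polynomial-time prefetcher can match all the hits that an optimal one obtains by keeping pages, together with a fraction $1-e^{-d}d^d/d!$ of those it obtains by prefetching. No larger fraction is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We also find the exact threshold when our prefetcher has faster I/O than its competitor. Approximation of an optimal online policy has been studied in a similar spirit for matching [PPS].

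Our algorithm solves and rounds a fractional problem on the exponentially large tree of futures predicted by the compressor. The idea of evaluating a few gradient steps on such a tree by recursive simulation is due to Cetin, Chen, and Goldberg [CCG] and to Zhang and Jaillet [ZhJ]. Putting a price on cache space is also familiar; see [Ren]. The main difficulty here is to make the depth of the recursion independent of the cache size, the I/O rate, and the length of the idle periods, while keeping the error small per request. The rounding uses contention resolution [CVZ, Yan]. The lower bound builds on the coverage reductions of [Fei, DMM, BFF].

Section 2 states the model and the results. Section 3 describes the prefetcher, and Section 4 analyzes it. Section 5 proves the lower bounds.

## 2 Prefetching Model and Main Results

There are $\alpha\ge2$ pages, and the cache holds $k\le\alpha$ of them. We write $x^+=\max(x,0)$ and $[h]=\{1,\dots,h\}$.

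**Definition 1** An *access* is a pair consisting of a *think time* $\tau\in\{0,\dots,\alpha\}$ and a page $p$. We spell it as $\tau$ *ticks* followed by a *request* for $p$. Ticks and requests are called *characters*. A *source* is any distribution $P$ on infinite sequences of accesses. It does not depend on the actions or the coins of the prefetcher.

Markov sources and $m$th order Markov sources are defined as in [ViK], over the alphabet of accesses. A larger bound on think times can be accommodated by adding unused pages.

**Definition 2** A *$d$-prefetcher* is an online algorithm, possibly randomized, that starts with $C_0=\emptyset$ and chooses a set $C_t$ of at most $k$ pages after the $t$th character.

- At a tick, it must satisfy $|C_t\setminus C_{t-1}|\le d$.
- At a request for $p$, it must satisfy $p\in C_t\subseteq C_{t-1}\cup\{p\}$.

The request is a *hit* if $p\in C_{t-1}$ and a *fault* otherwise. A hit is a *prefetch hit* if $p$ entered the cache at a tick later than its previous request, if there was one. We write $\mathit{Fault}_n(\pi)$ and $\mathit{Pre}_n(\pi)$ for the expected numbers of faults and prefetch hits of $\pi$ on the first $n$ accesses, divided by $n$. The minimum of $\mathit{Fault}_n(\pi)$ over all $d$-prefetchers is $F_n$.

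Pure prefetching is the case in which $d=k$ and all think times are 1. Demand fetching is the case in which all think times are 0. Random think times model preemption, since the prefetcher does not know how many more ticks it will get.

**Definition 3** A *compressor* $Q$ assigns a positive conditional probability to each possible next access, given any history, as does the model that drives an arithmetic coder. Its *redundancy* on $P$ is
$$\mathit{Red}_n=E_P\ln\frac{P(\sigma_1^n)}{Q(\sigma_1^n)},$$
where $\sigma_1^n$ denotes the first $n$ accesses.

Running times count arithmetic operations, random draws, and evaluations of $Q$ on real or simulated histories.

We compare a $D$-prefetcher with $d$-prefetchers, where $D\ge d$. The main case is $D=d$. Let $\mathrm{Poi}(\mu)$ be a Poisson variable with mean $\mu$, and put
$$\rho(d,D)=\frac{E(\mathrm{Poi}(d)-D)^+}{d},\qquad \rho_d=\rho(d,d)=\frac{e^{-d}d^d}{d!}\le\frac1{\sqrt{2\pi d}}.$$

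Theorems 1 and 2 give the two sides of the threshold.

**Theorem 1** *Let $0<\epsilon<1$, let $1\le d\le D\le k$, and let $Q$ be a compressor. There is a randomized $D$-prefetcher $\mathcal A$ that takes time $\alpha^{\mathrm{poly}(1/\epsilon)}$ per character and has the following property. For every source, every $n$, and every $d$-prefetcher $\pi$,*
$$\mathit{Fault}_n(\mathcal A)\le \mathit{Fault}_n(\pi)+\rho(d,D)\,\mathit{Pre}_n(\pi)+\epsilon+O\!\left(\frac{k(\mathit{Red}_n+1)}{\epsilon^2 n}\right).\tag{1}$$
*The exponent depends only on $\epsilon$, and the implied constant is absolute.*

The competitor $\pi$ may know the source and use unlimited computation. The character-based Ziv-Lempel coder has $\mathit{Red}_n=o(n)$ on every Markov source [ViK, Corollary 2]. On an $m$th order source with $m\ge1$, the usual add-one estimator in each context has $\mathit{Red}_n\le\alpha^{O(m)}\ln(n+1)$. Since $\mathit{Pre}_n\le1-\mathit{Fault}_n$, we obtain universal prefetchers.

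**Corollary 1** *Let $D=d$. With the Ziv-Lempel coder, on every Markov source and for all sufficiently large $n$,*
$$\mathit{Fault}_n(\mathcal A)\le F_n+\rho_d(1-F_n)+2\epsilon.$$
*With the add-one estimator, the same bound holds on every $m$th order Markov source once $n\ge(\alpha/\epsilon)^{O(m)}$.*

The proof of Theorem 1 also shows that the term $\rho(d,D)\mathit{Pre}_n(\pi)$ can be deleted from (1) if time $\alpha^{O(k/\epsilon^2)}$ is allowed. The next theorem shows that this term is exactly the cost of efficiency.

In Theorems 2–4, an *instance* consists of $k$ and the transition table of a second order Markov source with all think times equal to 1. The bounds hold for all $n$ divisible by 3.

**Theorem 2** *Fix $1\le d\le D$ and $\eta>0$. There is a constant $g>0$ for which it is NP-hard to distinguish the following two kinds of instance:*

1. *Some $d$-prefetcher has $\mathit{Fault}_n\le k/n$ and $\mathit{Pre}_n\le g$.*
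2. *Every $D$-prefetcher has $\mathit{Fault}_n\ge(\rho(d,D)-\eta)g$.*

The order $1/\sqrt d$ is also correct in absolute terms.

**Theorem 3** *There is an absolute constant $c>0$ such that, for each fixed $d\ge1$, it is NP-hard to distinguish instances with $F_n\le k/n$ from instances with $F_n\ge c/\sqrt d$.*

Call a guarantee *efficiently attainable* if a randomized polynomial-time prefetcher, given the instance, meets it for all $n$ beyond some polynomial in the size of the instance. The fault rate of such a prefetcher can be estimated by simulation. Theorems 1–3 therefore imply the following.

**Corollary 2** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $1\le d\le D$.*

1. *Consider the guarantee $\mathit{Fault}_n\le \mathit{Fault}_n(\pi)+\rho'\mathit{Pre}_n(\pi)+\epsilon$ against all $d$-prefetchers $\pi$. It is efficiently attainable by $D$-prefetchers for every $\epsilon>0$ if and only if $\rho'\ge\rho(d,D)$.*
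2. *For $D=d$, the infimum of the $\gamma$ for which $F_n+\gamma$ is efficiently attainable lies between $c/\sqrt d$ and $1/\sqrt{2\pi d}$.*
3. *No constant multiple of $F_n$ is efficiently attainable by $D$-prefetchers.*

The last statement contrasts with the factor of 2 for demand fetching [PaV].

One might wish to replace $\mathit{Pre}_n(\pi)$ in (1) by the net improvement of $\pi$ over demand fetching. Our final result rules this out, since no fixed fraction of that improvement can be guaranteed.

**Theorem 4** *Let $d=1$ and $\eta>0$. There is a constant $f_0>0$ for which the following problem is NP-hard. We are given an instance and a number $f\ge f_0$ such that demand fetching can achieve fault rate $f+k/n$. We must distinguish $F_n\le k/n$ from $F_n\ge(1-\eta)f$.*

## 3 A Prefetching Algorithm for Limited I/O

We begin with an example of how the two uses of the cache interact.

**Example 1** Let the pages include the vertices of a graph. The user repeatedly reveals a random edge, pauses long enough for one prefetch, and requests a random endpoint. A cache that holds a vertex cover and has one spare slot never faults on these requests.

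If pages were divisible, it would suffice to hold half of every vertex and fetch the two missing halves during the pause. With whole pages on a large complete graph, a cache holding half of the vertices faults with probability about $1/8$. So a fractional solution cannot be rounded without loss. □

Throughout Sections 3 and 4, $1/\epsilon$ is an integer at least 20, and $\rho=\rho(d,D)$. We prove (1) with $16\epsilon$ in place of $\epsilon$, which suffices.

**Blocks.** Let $b=\lceil k/d\rceil$. Choose a uniformly random residue modulo $b/\epsilon^2$, and *mark* each tick whose serial number has that residue. Cut the characters into *blocks*. A block ends with its first marked tick or its $(k/\epsilon)$th request, whichever comes first.

Give each request *volume* 1 and each tick volume $d$. Since $bd\le2k$, the volume and the length of a block are at most $3k/\epsilon^2$.

Inside a block, time runs from 0 to the block's length $T$, and $R$ denotes its number of requests. A time is a *checkpoint* if the volume read since the previous checkpoint, or since time 0, exceeds $\epsilon k$. There are fewer than $J=3/\epsilon^3$ checkpoints. Given the residue and the past, $Q$ induces a distribution on the possible strings of the block. We write $E_Q$ for expectation under it, and $E_s$ for expectation conditioned on the first $s$ characters.

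A *block prefetcher* obeys Definition 2 within a block, except that it chooses its initial $k$ or fewer pages $C_0$ for free. We now construct a block $D$-prefetcher $\mathcal B$.

If $k<\epsilon^{-4}$, let $\mathcal B$ be the block $d$-prefetcher with the fewest expected faults under $Q$. Backward induction finds it in time $\alpha^{O(k/\epsilon^2)}$, which is $\alpha^{\mathrm{poly}(1/\epsilon)}$. If $k\ge\epsilon^{-4}$, we use the following relaxation.

**Definition 4** A *plan* is a deterministic online rule for creating and discarding *copies* of pages.

- At time 0, it may create *firm* copies of up to $k$ distinct pages.
- At a tick, it may create *soft* copies of up to $d$ distinct pages.
- At a request for $p$, all existing copies of $p$ are *consumed*, and it may create one firm copy of $p$.

It may discard copies at any time. Within one time step, consumption comes first, then discarding, then creation. There is no capacity constraint, and a page may have many copies.

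At the end of time $t$, let $Y_t(p)$ be the number of copies of $p$, and let $O_t=\sum_pY_t(p)$. For a request at time $t$, let $y_t$ be the number of copies consumed, and let $w_t\in\{0,1\}$ be the number of these that are firm. The *score* of the plan on a given string is
$$\mathit{Score}=\sum_{\text{requests }t}\bigl(\rho w_t+(1-\rho)\min(1,y_t)\bigr)-R\sum_{\text{checkpoints }t}\Bigl(\frac{O_t}{k}-1\Bigr)^+.\tag{2}$$
A plan creates at most $4k/\epsilon^2$ copies in all.

**Prices.** We assign prices $c_t\in[0,1]$ to requests and $\lambda_t\in[0,1]$ to checkpoints. They may depend on the whole string of the block. Put
$$L=\sum_{\text{requests }t}\bigl(\rho w_t+(1-\rho)(1+c_t(y_t-1))\bigr)+R\sum_{\text{checkpoints }t}\lambda_t\Bigl(1-\frac{O_t}k\Bigr).\tag{3}$$
On each string, the minimum of $L$ over all prices is the score.

Up to a term that does not depend on the plan, $L$ is the sum of the *profits* of the individual copies. A copy consumed at time $t$ earns $(1-\rho)c_t$, plus $\rho$ if it is firm. A copy that exists at the end of a checkpoint $t$ pays rent $R\lambda_t/k$.

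Fix a page $p$ and a kind of copy, firm or soft. Consider such a copy that exists at the end of time $s$. Let $V_s$ be its largest possible conditional expected profit from then on, including any rent at $s$. Let $s'$ be the next checkpoint after $s$, or $T$ if there is none. Let $\Delta_s$ be the copy's earning in $(s,s']$ if it is kept, minus its rent at $s$. Let $\chi_s$ indicate that $s'<T$ and $p$ is not requested in $(s,s']$. Discarding between checkpoints never helps, so
$$V_s=E_s\bigl[\Delta_s+\chi_sV_{s'}^+\bigr].\tag{4}$$
We define estimates $\hat V_s$ by the same recurrence, replacing $E_s$ by an average over simulated completions of the block. The sampling is specified in Lemma 1. Note that $\hat V_T=V_T\le0$.

The *greedy plan* for given prices acts as follows.

1. At a checkpoint, it discards every copy whose estimate is at most 0.
2. At each time, it creates an allowed set of copies with the largest total estimate. At a tick it excludes *saturated* pages, meaning those that already have $1/\epsilon$ soft copies after the discards.

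Although the prices depend on the future, the estimates depend only on the current prefix. Thus the greedy plan is online.

Set $G=4/\epsilon^2$, $M=(GJ/\epsilon)^2$, and $h=\epsilon/(G^2J)$. Start with all prices equal to zero. In round $i=1,\dots,M$, form the greedy plan for the prices $(c^i,\lambda^i)$, and define the next prices on each string by
$$c^{i+1}_t=\mathrm{clip}\bigl(c^i_t-h(y^i_t-1)\bigr),\qquad \lambda^{i+1}_t=\mathrm{clip}\bigl(\lambda^i_t-h(1-O^i_t/k)\bigr).\tag{5}$$
Here clip is projection onto $[0,1]$. These functions are evaluated recursively, and only where needed. A bar denotes an average over the $M$ greedy plans.

**Rounding.** Let $\kappa_t$ be the minimum of 1 and the numbers $k/\bar O_u$ over checkpoints $u\le t$. Define
$$x_t(p)=(1-2\epsilon)\,\kappa_t\min(1,\bar Y_t(p)).$$
At the start of the block, draw independent uniform thresholds $\theta_p\in[0,1)$, and let $Z_t=\{p:\theta_p<x_t(p)\}$. Define sets $K_t\subseteq Z_t$ by $K_0=Z_0$ and
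$$K_t=\begin{cases}(K_{t-1}\cup\{p\})\cap Z_t&\text{at a request for }p,\\ (K_{t-1}\cap Z_t)\cup \mathrm{Select}(Z_t\setminus Z_{t-1})&\text{at a tick.}\end{cases}$$
The procedure Select, given in Lemma 4, returns at most $D$ of the pages offered to it.

The cache of $\mathcal B$ is $K_t$, together with the requested page if $t$ is a request. If $|Z_t|\ge k$ ever occurs, $\mathcal B$ gives up. From then until the end of the block, it holds nothing at ticks and only the requested page at requests. Thus $\mathcal B$ is always a legal block $D$-prefetcher.

**The prefetcher $\mathcal A$.** Running $\mathcal B$ on every block with fresh coins gives the *ideal run*. The real prefetcher simulates this run, but it has to pay for the initial caches. Among the $b/\epsilon$ ticks that follow each marked tick, it *steals* a uniformly random set of $b$ ticks, independently of the ideal run.

After each character, $\mathcal A$ evicts all pages outside the ideal cache, and loads pages as follows.

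- At a request, it loads the requested page.
- At a tick that is not stolen, it loads the pages that the ideal run loads.
- At a stolen tick, it loads as many as possible, up to $d$, of the missing pages that have been in the ideal cache throughout the current block.

This makes $\mathcal A$ a $D$-prefetcher.

## 4 Analysis of the Prefetcher

In Section 4.1 we analyze one block whose characters are drawn from $Q$. In Section 4.2 we pass to the true source and to the real prefetcher.

### 4.1 Bounds for One Block

For a deterministic block $d$-prefetcher $\pi$, let $\mathit{cost}(\pi)$ be its number of faults plus $\rho$ times its number of prefetch hits. Only pages loaded at ticks of the block count as prefetched here. Let $\mathit{faults}(\mathcal B)$ be the number of faults of $\mathcal B$, averaged over its coins. Both quantities are functions of the string with values in $[0,R]$.

**Theorem 5** *The block prefetcher $\mathcal B$ takes time $\alpha^{\mathrm{poly}(1/\epsilon)}$ per character. For every deterministic block $d$-prefetcher $\pi$,*
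$$E_Q\,\mathit{faults}(\mathcal B)\le E_Q\,\mathit{cost}(\pi)+7\epsilon E_QR+\epsilon/\alpha.$$

This is immediate if $k<\epsilon^{-4}$, so assume $k\ge\epsilon^{-4}$. We regard $\pi$ as a plan with one copy of each cached page. It has $O_t\le k$. Each prefetch hit scores $1-\rho$, and every other hit scores 1. Hence
$$\mathit{Score}(\pi)=R-\mathit{cost}(\pi).\tag{6}$$

The proof uses five lemmas. Let $\eta_0=\epsilon^6/(48k\alpha)$. Call the estimates *accurate* if, for every round, prefix, page, and kind of copy, the sample average is within $\eta_0$ of the conditional expectation that it replaces.

**Lemma 1** *The sampling can be arranged so that the estimates are accurate with probability at least $1-\epsilon^2/(2k\alpha)$, and any one estimate takes time $\alpha^{\mathrm{poly}(1/\epsilon)}$.*

*Proof:* The *level* of a prefix is the number of checkpoints in it. Group the estimates into $MJ$ stages by round and level. Order the stages by increasing round, and within a round by decreasing level.

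At the start of the block, draw $N$ independent *seeds* for each stage. A seed is a sequence of $3k/\epsilon^2$ uniform random numbers. By inverse transform sampling, it extends any given prefix to a completion distributed according to $Q$. All estimates in a stage use that stage's seeds.

Fix the seeds of all earlier stages. The quantity $\Delta_s+\chi_s\hat V_{s'}^+$ to be averaged is then a fixed function of the prefix and its completion. By induction it lies in $[-1/\epsilon,1]$. Indeed, the rent is at most $R/k\le1/\epsilon$, and a copy that earns something has $\chi_s=0$.

A stage contains at most $2\alpha(\alpha+1)^{3k/\epsilon^2+1}$ estimates. The logarithm of this number is polynomial in $\alpha/\epsilon$. Hoeffding's inequality and a union bound therefore give the required accuracy with $N=\mathrm{poly}(\alpha/\epsilon)$.

To compute an estimate, we generate its $N$ completions. On each one, we run the plans of earlier rounds to find the prices, and we evaluate at most one estimate of the next level. This makes $\mathrm{poly}(\alpha/\epsilon)$ calls to earlier stages. The recursion has depth at most $MJ=O(\epsilon^{-15})$. □

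In Lemmas 2 and 3 we fix seeds for which the estimates are accurate. Excluding saturated pages keeps $y_t$ bounded, which is what allows a constant number of rounds. The next lemma shows that the exclusion costs little.

**Lemma 2** *In each round, the greedy plan $z$ satisfies*
$$E_QL(z)\ge E_QL(\pi)-\epsilon E_Q\sum_{\text{requests }t}c_ty_t-\frac{\epsilon}{2\alpha},$$
*where $y_t$ refers to $z$.*

*Proof:* Backward induction on the level in (4) gives $|\hat V_s-V_s|\le J\eta_0$. The actual conditional expected profit $U_s$ of a copy under the greedy discarding rule satisfies
$$U_s=E_s\bigl[\Delta_s+\chi_s\mathbf 1\{\hat V_{s'}>0\}U_{s'}\bigr].$$
The same induction gives $|U_s-\hat V_s|\le J\eta_0$.

Call a copy of $\pi$ *blocked* if it is soft and its page is saturated in $z$ when it is created. At each time, the unblocked copies created by $\pi$ form a choice available to $z$. Their total estimate is therefore at most that of the copies created by $z$. Summing over time, the expected profit of the unblocked copies of $\pi$ is at most the expected profit of $z$, up to $J\eta_0$ for each copy involved.

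Now consider a blocked copy of a page $p$. When it is created, $z$ holds $1/\epsilon$ soft copies of $p$. They have the same estimates, so they are consumed or discarded together.

Suppose $z$ discards them at a checkpoint $u$ and $\pi$ keeps its copy. That copy has earned nothing so far, and its conditional expected profit from $u$ on is at most $V_u\le\hat V_u+J\eta_0\le J\eta_0$.

In all other cases, the blocked copy can earn something only by being consumed together with the copies of $z$, at some time $t$. Then $y_t\ge1/\epsilon$, so the earning is at most $\epsilon c_ty_t$. Each request consumes at most one copy of $\pi$. These earnings therefore total at most $\epsilon\sum_tc_ty_t$.

The two plans create at most $8k/\epsilon^2$ copies together, and $(8k/\epsilon^2)J\eta_0=\epsilon/(2\alpha)$. □

Let $\mathit{Score}(\bar z)$ be the expression (2) evaluated at $\bar w_t$, $\bar y_t$, and $\bar O_t$.

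**Lemma 3** *We have $E_Q\mathit{Score}(\bar z)\ge E_Q\mathit{Score}(\pi)-3\epsilon E_QR-\epsilon/(2\alpha)$.*

*Proof:* We apply the standard analysis of online gradient descent [Zin] on each string separately. Every update in (5) has the form $a^{i+1}=\mathrm{clip}(a^i-hg^i)$. We have $|g^i|\le G$, because $y^i_t\le1+1/\epsilon$ and $O_t^i\le4k/\epsilon^2$. For any $a\in[0,1]$,
$$(a^{i+1}-a)^2\le(a^i-a)^2-2hg^i(a^i-a)+h^2G^2.$$
Summing over $i$ gives
$$\frac1M\sum_ia^ig^i\le a\bar g+\frac1{2hM}+\frac{hG^2}2=a\bar g+\frac\epsilon J.\tag{7}$$

Apply (7) to each term of (3), choosing the minimizing $a$. There are $R$ requests and at most $J-1$ checkpoints. Writing $L^i$ and $z^i$ for the function (3) and the greedy plan of round $i$, we get
$$\frac1M\sum_iL^i(z^i)\le \mathit{Score}(\bar z)+\epsilon R.$$
Taking $a=0$ in (7) also gives $\frac1M\sum_ic^i_ty^i_t\le1+\epsilon/J\le2$ for each request. Now average Lemma 2 over the rounds, and use $L^i(\pi)\ge \mathit{Score}(\pi)$. □

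The next lemma defines Select. It is a contention resolution scheme in the sense of [CVZ]. For $D=d$ its constant is known [Yan, KaS]. We give a construction for all $D\ge d$.

Put $\psi(\mu)=E\min(\mathrm{Poi}(\mu),D)$. This function is concave, since $\psi'(\mu)=\Pr[\mathrm{Poi}(\mu)<D]$. It satisfies $\psi(0)=0$ and $\psi(d)=d(1-\rho)$.

**Lemma 4** *Suppose a set $I$ contains each page $p$ independently with known probability $a_p$, where $\sum_pa_p\le d$. In polynomial time we can select at most $D$ pages of $I$ so that each $p$, given that $p\in I$, is selected with probability at least $1-\rho-\epsilon$.*

*Proof:* Define variables $N_p$, independent given $I$, as follows. If $p\notin I$, let $N_p=0$. If $p\in I$, let $N_p=j$ with probability $e^{-a_p}a_p^{j-1}/j!$ for $j\ge1$, and let $N_p=0$ otherwise. These probabilities sum to $(1-e^{-a_p})/a_p\le1$, and the conditional mean is 1. Unconditionally, the $N_p$ are independent Poisson variables with means $a_p$.

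Let $N=\sum_pN_p$ and $f_p=E[N_p\min(1,D/N)\mid I]$. Then $0\le f_p\le\mathbf 1\{p\in I\}$ and $\sum_pf_p\le D$. With $a=\sum_pa_p$, we have $E[N_p\mid N]=Na_p/a$. Concavity of $\psi$ gives
$$Ef_p=a_p\,\psi(a)/a\ge a_p(1-\rho).$$

We compute each $f_p$ from below to within $\epsilon$, by truncating the variables at $O(\log(\alpha/\epsilon))$ and convolving. Lay intervals of the resulting lengths end to end in $[0,D)$. Select the pages whose intervals meet a uniformly random translate of the integers. At most $D$ pages are selected, each with probability equal to the length of its interval. □

**Lemma 5** *For any seeds and any string of the block, the expected number of hits of $\mathcal B$ is at least $\mathit{Score}(\bar z)-4\epsilon R$.*

*Proof:* The numbers $x_t(p)$ are fixed by the seeds and the string. Since $\kappa_t$ is nonincreasing, $x_t(p)$ can increase only at a request for $p$ or at a tick. At a tick, the numbers $a_p=(x_t(p)-x_{t-1}(p))^+$ sum to at most $d$. Lemma 4 therefore applies to $I=Z_t\setminus Z_{t-1}$.

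Consider a request for $p$ at time $t$. Let $t_0$ be the time of the previous request for $p$ in the block, or 0 if there is none. Put $x'=(1-2\epsilon)\kappa_{t-1}\bar w_t$. Every firm copy consumed at $t$ has existed since $t_0$, so $x_u(p)\ge x'$ for $t_0\le u<t$. Thus $\theta_p<x'$ implies $p\in K_{t-1}$.

Next, condition on a value of $\theta_p$ in $[x',x_{t-1}(p))$. If $p\in Z_u$ for all $t_0\le u<t$, then again $p\in K_{t-1}$. Otherwise $p$ last entered $Z$ at a tick, and this tick is determined by $\theta_p$. We have $p\in K_{t-1}$ provided that $p$ was selected there. The other thresholds are independent of $\theta_p$, so this happens with probability at least $1-\rho-\epsilon$. Hence
$$\Pr[p\in K_{t-1}]\ge(1-2\epsilon)\kappa_{t-1}\bigl(\rho\bar w_t+(1-\rho)\min(1,\bar y_t)\bigr)-\epsilon.$$
The expression in the large parentheses is at most 1, and
$$1-\kappa_{t-1}\le\sum_{\text{checkpoints }u}(\bar O_u/k-1)^+.$$
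The probabilities therefore sum to at least $\mathit{Score}(\bar z)-3\epsilon R$.

It remains to bound the chance of giving up. Let $u$ be the last checkpoint not after $t$, or 0 if there is none. Then $\bar O_t\le\bar O_u+\epsilon k$ and $\kappa_t\bar O_u\le k$. So
$$E|Z_t|\le(1-2\epsilon)(1+\epsilon)k\le(1-\epsilon)k.$$
Chernoff's bound gives $\Pr[|Z_t|\ge k]\le e^{-\epsilon^2k/2}$. There are at most $4k/\epsilon^2$ times $t$, and $k\ge\epsilon^{-4}$. Thus $\mathcal B$ gives up with probability at most $\epsilon$, which loses at most $\epsilon R$ expected hits. □

*Proof of Theorem 5:* The running time follows from Lemmas 1 and 4. For accurate seeds, Lemmas 3 and 5 and equation (6) bound the expected number of faults by
$$E_Q\mathit{cost}(\pi)+7\epsilon E_QR+\epsilon/(2\alpha).$$
Inaccurate seeds contribute at most $(k/\epsilon)\cdot\epsilon^2/(2k\alpha)=\epsilon/(2\alpha)$. □

### 4.2 Bounds on the Fault Rate

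The analysis in [ViK] converts redundancy into faults one access at a time. We do so one block at a time. We use an exponential moment, so that the error is proportional to the number of requests even if most blocks have very few.

**Lemma 6** *For every $d$-prefetcher $\pi$, the expected number of faults of the ideal run on $n$ accesses is at most*
$$n\bigl(\mathit{Fault}_n(\pi)+\rho\,\mathit{Pre}_n(\pi)+13\epsilon\bigr)+\frac k{\epsilon^2}\mathit{Red}_n+\frac k\epsilon.$$

*Proof:* Fix the coins of $\pi$ and the residue that defines the blocks. Condition on the history before some block. Then $\pi$ acts on the block as a deterministic block $d$-prefetcher. Let
$$f=\mathit{faults}(\mathcal B)-\mathit{cost}(\pi)-11\epsilon R,\qquad \zeta=\epsilon^2/k.$$
We have $|f|\le2R$ and $R\le k/\epsilon$. Hence $|\zeta f|\le1$ and $\zeta f^2\le4\epsilon R$. By Theorem 5 and the inequality $e^x\le1+x+x^2$ for $|x|\le1$,
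$$\ln E_Qe^{\zeta f}\le\zeta E_Q(f+\zeta f^2)\le\zeta\epsilon/\alpha.$$

Let $\mathit{KL}$ be the relative entropy of the block's conditional distribution under $P$ with respect to that under $Q$. Jensen's inequality gives the standard bound $\zeta E_Pf\le \mathit{KL}+\ln E_Qe^{\zeta f}$. Therefore
$$E_Pf\le\epsilon/\alpha+(k/\epsilon^2)\,\mathit{KL}.\tag{8}$$

Call a block *early* if at most $n-k/\epsilon$ requests precede it. This is known when the block starts, and an early block ends no later than the $n$th request. By the chain rule for relative entropy, the expected sum of $\mathit{KL}$ over early blocks is at most $\mathit{Red}_n$.

There are at most $(\alpha+1)n\le2\alpha n$ early blocks. They contain all but at most $k/\epsilon$ of the first $n$ requests. Every prefetch hit counted in $\mathit{cost}(\pi)$ is a prefetch hit of $\pi$ on the whole sequence. Summing (8) over the early blocks proves the lemma. □

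**Lemma 7** *On any $n$ accesses, the expected number of faults of $\mathcal A$ exceeds that of the ideal run by at most $3\epsilon n+k$.*

*Proof:* Consider a hit of the ideal run on a page $p$. Let $s$ be the last earlier time in the block at which $p$ was requested or entered the ideal cache, with $s=0$ if there is none. If $s$ is a request or an unstolen tick, then $\mathcal A$ also hits.

Given the ideal run, each tick is stolen with probability at most $\epsilon$. Stolen ticks therefore cause at most $\epsilon n$ extra faults in expectation.

There remain the hits with $s=0$, of which each block has at most $k$. A block that does not start right after a marked tick is either the first block or follows a block with $k/\epsilon$ requests. Such blocks contribute at most $k+\epsilon n$ extra faults.

Finally, suppose the block starts right after a marked tick. Once $b/\epsilon$ ticks of the block have passed, its $b$ stolen ticks have loaded every surviving initial page, because $bd\ge k$. An extra fault is possible only before that point. One of the $b/\epsilon$ ticks preceding the request is then marked. For each request, this has probability at most $\epsilon$ over the choice of residue. □

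*Proof of Theorem 1:* Add the bounds of Lemmas 6 and 7, divide by $n$, and rescale $\epsilon$. The running time is given by Theorem 5. □

If backward induction is used for every $k$, then Theorem 5 holds with $\rho$ replaced by 0. The proofs of Lemmas 6 and 7 are unchanged. This gives the exponential-time bound mentioned after Corollary 1.

## 5 Lower Bounds for Second Order Markov Sources

The hard instances generalize Example 1. The prefetcher must choose a set $U$ of pages to leave out of the cache, so that few of them are ever candidates for the same request.

**Definition 5** A *system* consists of a finite set $\Omega$, an integer $1\le u\le|\Omega|$, and nonnegative rational vectors $q_1,\dots,q_m$ on $\Omega$, each of total mass at most 1. For $U\subseteq\Omega$, put
$$\mathit{miss}_j(U)=\frac1m\sum_{e=1}^m\ \min_{|B|\le j}q_e(U\setminus B).$$
The system is *$(D,\gamma)$-hard* if there is a $\beta\in[0,1]$ such that
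$$\mathit{miss}_D(U)\ge\gamma-\beta(1-|U|/u)\quad\text{for all }U\subseteq\Omega.$$

**Lemma 8** *Fix $1\le d\le D$ and $\xi>0$. From a system we can construct in polynomial time an instance with the following properties, for all $n$ divisible by 3.*

1. *If $|U|=u$, demand fetching can achieve $\mathit{Fault}_n\le \mathit{miss}_0(U)/3+k/n$.*
2. *If also $\mathit{miss}_d(U)=0$, some $d$-prefetcher has $\mathit{Fault}_n\le k/n$ and $\mathit{Pre}_n\le \mathit{miss}_0(U)/3$.*
3. *If the system is $(D,\gamma)$-hard, every $D$-prefetcher has $\mathit{Fault}_n\ge(\gamma-\xi)/3$.*

*Proof:* Let $\ell$ be a large constant multiple of $m$. The *data pages* form $\ell^2$ replicas $\Omega_{ij}$ of $\Omega$, for $i,j\in[\ell]$. There are also $m\ell$ *first hints* $(e,i)$, $\ell$ *second hints* $j$, and one dummy page. Set
$$k=\ell^2(|\Omega|-u)+(m+1)\ell+1+d.$$
For large $\ell$ we have $D\le k\le\alpha$.

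The source repeats independent rounds of three accesses, all with think time 1. It requests a uniform first hint $(e,i)$, then a uniform second hint $j$, and then a page of $\Omega_{ij}$ drawn according to $q_e$. Any remaining probability goes to the dummy page. This source is second order Markov.

For the first two claims, never evict a page that lies outside the replicas of $U$. There are $k-d$ such pages, and each causes at most one fault. Use the other $d$ slots for the replicas of $U$. They are requested with probability $\mathit{miss}_0(U)$ per round, which proves the first claim. If $\mathit{miss}_d(U)=0$, each $q_e$ has at most $d$ elements of $U$ in its support. We prefetch their replicas in $\Omega_{ij}$ after the second hint. This proves the second claim.

For the third claim, let $U_{ij}$ be the part of $\Omega_{ij}$ missing from the cache just before the first hint of a round. These sets are independent of $(e,i,j)$, and
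$$\sum_{i,j}|U_{ij}|\ge\ell^2u-(m+1)\ell-1-d.$$
The pages loaded between the two hints are chosen independently of $j$. Except with probability at most $D/\ell$, none of them lies in $\Omega_{ij}$. At most $D$ more pages are prefetched after the second hint. The third access therefore faults with conditional probability at least
$$\frac1{\ell^2}\sum_{i,j}\mathit{miss}_D(U_{ij})-\frac D\ell\ \ge\ \gamma-\frac{(m+1)\ell+1+d}{\ell^2u}-\frac D\ell\ \ge\ \gamma-\xi.\qquad\square$$

We obtain systems from the hardness of Label Cover [ALM, Raz], in the following regular form (see [Fei]). For every $\delta>0$, there are finite sets $\Sigma$ and $\Gamma$ and a polynomial-time reduction from Boolean formulas to biregular bipartite graphs, with a map $\phi_{xy}:\Sigma\to\Gamma$ on each edge. A labeling gives each left vertex an element of $\Sigma$ and each right vertex an element of $\Gamma$. It *satisfies* the edge $xy$ if $\phi_{xy}$ maps the label of $x$ to that of $y$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta$ of them.

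The next lemma adapts the reductions of [Fei, DMM, BFF]. We include a proof because we need the bound for sets $U$ of every size.

**Lemma 9** *Fix $1\le d\le D$ and $\eta>0$. There are a constant $r\ge d$ and a polynomial-time map from formulas to a set $\Omega$, an integer $u$, and a list of subsets of $\Omega$ of size at most $r$. A uniformly random set $S$ from the list has these properties.*

1. *Each element of $\Omega$ belongs to $S$ with probability $d/u$.*
2. *If the formula is satisfiable, some $U$ of size $u$ always has $|S\cap U|=d$.*
3. *Otherwise, every $U\subseteq\Omega$ has $E\min(|S\cap U|,D)\le\psi(d|U|/u)+\eta$.*

*We can make $u$ exceed any given constant without changing $r$.*

*Proof:* Choose $\mu_0$ with $\psi(\mu_0)\ge D-\eta/2$, and an integer $h\ge\max(d,2\mu_0d/\eta)$. Put $K=\mu_0h/d$, and take Label Cover with $\delta=\eta/(2Dh^2K^2)$. Let $\Lambda$ be the set of left vertices. Define
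$$\Omega=[h]\times\Lambda\times\Sigma,\qquad u=h|\Lambda|,\qquad r=h|\Sigma|.$$
Taking disjoint copies of the graph makes $u$ as large as desired.

To generate $S$, choose a uniform right vertex $y$ and $h$ independent uniform edges $x_1y,\dots,x_hy$. For each $b\in\Gamma$, choose an independent uniform $d$-element subset $T_b$ of $[h]$. Write $\phi_i=\phi_{x_iy}$, and let
$$S=\{(i,x_i,a):i\in T_{\phi_i(a)}\}.$$
There are polynomially many equally likely outcomes, and we list them all. Property 1 follows from biregularity.

Suppose a labeling satisfies all edges. Let $U$ consist of the triples $(i,x,a)$ in which $a$ is the label of $x$. Then $|S\cap U|=|T_b|=d$, where $b$ is the label of $y$. This is property 2.

For property 3, fix $U$ and condition on $y$ and the $h$ edges. Let
$$A_i=\{a:(i,x_i,a)\in U\},\qquad \mu=\frac dh\sum_i|A_i|.$$
Call the choice *bad* if $\mu\le\mu_0$ and two of the sets $\phi_i(A_i)$ intersect. We claim that for a choice that is not bad, the conditional expectation of $\min(|S\cap U|,D)$ is at most $\psi(\mu)+\eta/2$.

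This is clear if $\mu>\mu_0$. Otherwise the sets $\phi_i(A_i)$ are disjoint. For $b\in\phi_i(A_i)$, let $m_b$ be its number of preimages in $A_i$, and let $X_b=\mathbf 1\{i\in T_b\}$. Then $|S\cap U|=\sum_bm_bX_b$, and the $X_b$ are independent with mean $d/h$.

Couple each $X_b$ with a Poisson variable $N_b$ of the same mean, so that $N_b\ge1$ implies $X_b=1$. Then
$$E|X_b-N_b|=2(d/h-1+e^{-d/h})\le(d/h)^2.$$
Replacing every $X_b$ by $N_b$ changes the expectation by at most $\mu d/h\le\eta/2$. Next, replace each $m_bN_b$ by a sum of $m_b$ independent copies of $N_b$. This sum is an average of $m_b$ variables distributed as $m_bN_b$, so by concavity the expectation can only increase. The total is now distributed as $\mathrm{Poi}(\mu)$, which proves the claim.

In a bad choice, all the sets $A_i$ have size at most $K$. Fix $i\ne j$, and label the graph at random as follows. Give each left vertex $x$ a uniform element of $\{a:(i,x,a)\in U\}$. At each right vertex $y$, choose a uniform edge $x'y$ and a uniform $a$ with $(j,x',a)\in U$, and use the label $\phi_{x'y}(a)$. Label arbitrarily when a set is empty.

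The expected fraction of satisfied edges is at least $K^{-2}$ times the probability that $|A_i|,|A_j|\le K$ and $\phi_i(A_i)$ meets $\phi_j(A_j)$. That probability is therefore at most $K^2\delta$. Bad choices thus contribute at most $Dh^2K^2\delta=\eta/2$. Finally, $E\mu=d|U|/u$, and $\psi$ is concave. □

*Proof of Theorem 2:* Apply Lemma 9 with $\eta/2$ in place of $\eta$. For each set in the list, take the vector that equals $1/r$ on that set and 0 elsewhere. Put $g=d/(3r)$.

If the formula is satisfiable, the set $U$ of property 2 has $\mathit{miss}_d(U)=0$ and $\mathit{miss}_0(U)=3g$.

Otherwise, consider the convex function $\Phi(\mu)=\mu-\psi(\mu)$. It satisfies $\Phi(d)=d\rho(d,D)$ and $0\le\Phi'\le1$. For any $U$, properties 1 and 3 give
$$r\cdot \mathit{miss}_D(U)\ \ge\ \Phi\Bigl(\frac{d|U|}u\Bigr)-\frac\eta2\ \ge\ d\rho(d,D)-\frac\eta2-d\,\Phi'(d)\Bigl(1-\frac{|U|}u\Bigr).$$
So the system is $(D,\gamma)$-hard with $\gamma=(d\rho(d,D)-\eta/2)/r$. Lemma 8 with $\xi=\eta/(2r)$ completes the proof. □

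The constant $g$ in this proof shrinks with $d$ in an uncontrolled way. To get the order $1/\sqrt d$, we instead combine $d$ sets from one fixed construction. A related amplification is used for discrepancy in [CNN].

*Proof of Theorem 3:* Apply Lemma 9 with both I/O rates equal to 1 and with $\eta=1/100$. Then $r$ is an absolute constant. For each $d$-tuple $(S_1,\dots,S_d)$ from the list, take the vector that equals $1/(dr)$ on $S_1\cup\dots\cup S_d$. If the formula is satisfiable, the set $U$ of property 2 has $\mathit{miss}_d(U)=0$.

Suppose the formula is unsatisfiable. Fix $U$, and put $\mu=|U|/u$ and $X=\sum_i|S_i\cap U|$. The summands are independent, lie in $[0,r]$, and have mean $\mu$. We claim that $E|X-d|\ge c_1\sqrt d$ for an absolute constant $c_1>0$.

If $|\mu-1|\ge1/2$, then $E|X-d|\ge d/2$. Otherwise property 3 gives
$$\Pr[S_i\cap U=\emptyset]\ge e^{-3/2}-1/100>1/5,$$
so each summand has variance at least $\mu^2/5\ge1/20$. For $Z=X-EX$, we then have $EZ^2\ge d/20$ and $EZ^4\le3d^2r^4$. The triangle inequality and Hölder's inequality give
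$$2E|X-d|\ \ge\ E|Z|\ \ge\ \frac{(EZ^2)^{3/2}}{(EZ^4)^{1/2}},$$
which proves the claim.

By property 1, $E|S_i\cap S_j|\le r/u$ for $i\ne j$. Using $x^+=(|x|+x)/2$, we obtain
$$dr\cdot \mathit{miss}_d(U)\ \ge\ E(X-d)^+-\frac{d^2r}u\ \ge\ \frac{c_1\sqrt d}2-\frac{d^2r}u-\frac d2(1-\mu).$$
For large $u$, the system is therefore $(d,\gamma)$-hard with $\gamma=c_1/(4r\sqrt d)$. Apply Lemma 8 with $\xi=\gamma/2$. □

*Proof of Theorem 4:* For every $\eta>0$ there is a $\Delta$ for which the following is NP-hard [AFW]. Given an integer $u$ and an $N$-vertex graph of maximum degree at most $\Delta$, distinguish independence number at least $u$ from independence number at most $\eta u$. We may assume that $N/(\Delta+1)\le u\le N$ and $u\ge1/\eta$, since the other cases are easy.

List the edges, padding with empty sets to length $m=\Delta N$. Let $\Omega$ consist of the vertices and a set $W$ of $u$ new elements. Let $q_e$ equal $1/4$ on each endpoint of the $e$th entry and $1/(4m)$ on each element of $W$. Put
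$$\nu=\mathit{miss}_0(W)=\frac u{4m}\ \ge\ \nu_0=\frac1{4\Delta(\Delta+1)},$$
and let $f=\nu/3$.

An independent set $U$ of size $u$ has $\mathit{miss}_1(U)=0$. Suppose instead that the independence number is at most $\eta u$. Then any $j$ vertices span at least $j-\eta u$ edges. Hence every $U\subseteq\Omega$ satisfies
$$\mathit{miss}_1(U)\ \ge\ \frac{(|U\setminus W|-\eta u)+(|U\cap W|-1)}{4m}\ \ge\ (1-2\eta)\nu-\nu\Bigl(1-\frac{|U|}u\Bigr).$$
Lemma 8 with $\xi=\eta\nu_0$ gives the theorem with $3\eta$ in place of $\eta$. □

## 6 Conclusions

Under limited I/O, a good compressor still contains enough information for optimal prefetching, and the remaining obstacle is computational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the worst-case cost of efficiency is exactly a fraction $\rho(d,D)$ of the prefetch hits. Knowing the source does not reduce this cost, and a universal prefetcher attains it.

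Our algorithm establishes the threshold, but the exponent in its running time is far too large for practical use. We do not know whether the exponent can be made independent of $\epsilon$. The leading constant in the additive gap $\Theta(1/\sqrt d)$ is also open. It would be interesting to find the corresponding threshold for total stall time, where demand fetches and prefetches compete for the same disk.
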